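# Stability of the Projection Neural Network for SOCCVI Is Undecidable, Even When All Generalized Jacobians Are Hurwitz

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the projection neural network for second-order cone constrained variational inequalities (SOCCVI) in which the cone constraint acts directly on the variables. We prove that, without strict complementarity, no algorithm can decide whether this network is stable. The feasible set is fixed. The mapping is linear, not necessarily symmetric, and strongly monotone on that set, and the second-order sufficient condition and constraint nondegeneracy hold at the unique solution. Moreover, every generalized Jacobian of the network, at every state, has all its eigenvalues to the left of $-1/2$. Under these assumptions, it is undecidable whether all trajectories decay at least like $e^{-t/2}$ or some trajectory grows like $e^{t}$. The proof uses the metric projector onto the three-dimensional cone to shift signals between frequencies, which hides feedback loops from every Jacobian. On the same problems, the smoothed natural residual network converges at a uniform exponential rate.**

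***Index Terms*— Metric projector, neural network, second-order cone (SOC), second-order sufficient condition, stability, undecidability, variational inequality (VI).**

## I. Introduction

Variational inequalities (VIs) describe optimality and equilibrium in a common language [2]. Given $F:\mathbb R^n\to\mathbb R^n$ and a product $\mathcal K$ of second-order cones (SOCs), the SOC constrained VI (SOCCVI) asks for $x\in C$ such that

$$\langle F(x),x'-x\rangle\ge0\quad\forall x'\in C,\qquad C=\{x\mid h(x)=0,\ -g(x)\in\mathcal K\}.\tag{1}$$

We take $x=(x_0,x_1)$ with $x_0\in\mathbb R^{n_0}$ and $g(x)=-x_1$, and we put $\Omega=\mathbb R^{n_0}\times\mathcal K$. The Karush–Kuhn–Tucker (KKT) system is then

$$F(x)+\nabla h(x)\mu=(0,\lambda),\quad h(x)=0,\quad \mathcal K\ni x_1\perp\lambda\in\mathcal K.\tag{2}$$

Strict complementarity means that $x_1+\lambda\in\operatorname{int}\mathcal K$.

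A neural network for (1), in the tradition of Hopfield and Tank [3], is a differential equation whose equilibria solve (2). Eliminating $\lambda$ with the metric projector gives the *projection neural network*

$$\dot x=\Pi_\Omega\big(x-F(x)-\nabla h(x)\mu\big)-x,\qquad \dot\mu=h(x).\tag{3}$$

This model was studied for convex programs by Xia and Wang [4] and for SOC programs by Ko, Chen, and Yang [5]. A variant that keeps $\lambda$ as a state appears in [6].

Sun, Fu, Alcantara, and Chen [1] observed that the variant in [6] oscillates on some test problems. They proposed a gradient network based on the smoothed natural residual (NR), and they derived its exponential stability from a second-order sufficient condition, constraint nondegeneracy, and strict complementarity. The link between these assumptions and stability is a Jacobian matrix. Their work suggests asking which conditions on second-order data and Jacobians characterize the exponential stability of (3). Under strict complementarity, the answer is that the Jacobian at the equilibrium must be Hurwitz. Without it, the natural candidate is that all generalized Jacobians be Hurwitz, perhaps together with some further condition.

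Two lines of earlier work bear on this question. First, Hurwitz Jacobians need not imply global stability. The conjecture of Markus and Yamabe [7] fails for polynomial fields [8], and a continuous matching of two stable linear systems can be unstable [9]. The corresponding conjecture for the linear-threshold networks of [10] was recently refuted in [11]. These examples rule out one test, but they leave room for a finer one.

Second, stability is undecidable for several general classes of systems. This was proved for discrete-time saturated linear systems by Blondel, Bournez, Koiran, and Tsitsiklis [12], and for polynomial vector fields by Korda [14]. The closest result is that of Baeumer and Kresin [13, Th. 2.8] on the flow $\dot x=-x+(Ax)_+$. To our knowledge, these results impose neither a spectral condition on all Jacobians nor second-order conditions on an underlying VI.

We prove that the question remains undecidable when all of these conditions are imposed together. Our problems share one feasible set, built from cones $\mathcal K^3$. On this set, $F$ is linear and strongly monotone, the constraints are nondegenerate, and every generalized Jacobian of (3) is Hurwitz with a fixed margin. Adding almost any constant vector to $F$ makes the network locally exponentially stable. Yet no algorithm separates the globally exponentially stable instances from the unstable ones (Theorem 2). If one quadratic equality constraint is allowed, local exponential stability is undecidable with $F$ strongly monotone on the whole space. In that case, every hypothesis of [1, Ths. 2 and 3] holds except strict complementarity (Corollary 2).

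The new ingredient is that the projector onto $\mathcal K^3$ acts as a frequency mixer. We route every strong feedback loop through at least two frequencies, much as a carrier amplifier does. A fixed Jacobian is time invariant and cannot move a signal between frequencies, so to the Jacobian these loops are almost open. Other ingredients are borrowed. The use of Hooper's theorem [15] for stability comes from [12]. Encoding stacks by real numbers and clocking a flow go back to [16]–[18], and lexicographic constraints go back to [19]. The idea that rotation can defeat an eigenvalue test is already present in [7].

Section II collects the tools. Section III builds a projector system whose stability encodes a Turing machine. Section IV estimates its Jacobians, realizes it in the form (3), and proves the main theorem. Section V compares (3) with the smoothed NR network.

## II. Preliminaries

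We write $t_+=\max\{t,0\}$ and identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, so that $\mathcal K^3=\{(t,\zeta)\mid|\zeta|\le t\}$. The metric projector onto $\mathcal K^3$ is

$$(\Pi_0,\Pi_1)(t,\zeta)=\begin{cases}(t,\zeta),&|\zeta|\le t,\\ 0,&|\zeta|\le -t,\\ \tfrac12(t+|\zeta|)\,(1,\zeta/|\zeta|),&|t|<|\zeta|.\end{cases}$$

Define the *mixers*

$$m(t,\zeta)=\Pi_1(t,\zeta)-\Pi_1(-t,\zeta),\qquad \tilde m(\zeta',\zeta)=m(\operatorname{Re}\zeta',\zeta)+\mathrm i\,m(\operatorname{Im}\zeta',\zeta).$$

For $\zeta\neq0$, we have $m(t,\zeta)=\operatorname{sgn}(t)\min\{|t|,|\zeta|\}\,\zeta/|\zeta|$. The next lemma can be read off from these formulas.

*Lemma 1:* The following hold.

1) $\Pi_0(t,0)=t_+$, $\ 2\Pi_0(0,\zeta)=|\zeta|$, $\ 2\Pi_1(0,\zeta)=\zeta$, and $2|\Pi_1(t,\zeta)|\le(t+|\zeta|)_+$.
2) $|m(t,\zeta)|\le|\zeta|$. If $\zeta\ne0$ and $|t|\le|\zeta|$, then $m(t,\zeta)=t\zeta/|\zeta|$.
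3) $|\tilde m(\zeta',\zeta)|\le|\zeta'|$. If $\zeta\neq0$ and $|\zeta'|\le|\zeta|$, then $\tilde m(\zeta',\zeta)=\zeta'\zeta/|\zeta|$.

We also need a standard reduction for homogeneous systems.

*Lemma 2:* Let $\mathcal G$ be globally Lipschitz and positively homogeneous. Let $\Sigma$ be a closed cone that is forward invariant under $\dot\xi=\mathcal G(\xi)$. Assume that, for some constant $c$:

1) every solution satisfies $\operatorname{dist}(\xi(t),\Sigma)\le ce^{-3t/4}\|\xi(0)\|$ for $t\ge0$;
2) every solution in $\Sigma$ satisfies $e^{t/2}\xi(t)\to0$.

Then $e^{t/2}\xi(t)\to0$ for every solution, and there is $\kappa$ such that every solution satisfies $\|\xi(t)\|\le\kappa e^{-t/2}\|\xi(0)\|$ for $t\ge0$.

*Proof:* The map $\phi_t:\xi(0)\mapsto e^{t/2}\xi(t)$ is the flow of $\mathcal G+\frac12I$. Let $L$ be a Lipschitz constant of this field. By 2), compactness, and homogeneity, there are finitely many times $t_j\ge1$ such that each $\sigma\in\Sigma$ satisfies $\|\phi_{t_j}\sigma\|\le\|\sigma\|/2$ for some $j$. Iterating, we see that $\phi_t\to0$ uniformly on the unit ball of $\Sigma$. Choose $T>0$ with $\|\phi_T\sigma\|\le\|\sigma\|/2$ on $\Sigma$.

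A point of the cone $\Sigma$ nearest to $\xi$ has norm at most $\|\xi\|$. Hence $\|\phi_T\xi\|\le\frac12\|\xi\|+e^{LT}\operatorname{dist}(\xi,\Sigma)$. By 1),

$$\|\phi_{(k+1)T}\xi\|\le\tfrac12\|\phi_{kT}\xi\|+ce^{LT}e^{-kT/4}\|\xi\|.$$

Both conclusions follow. ■

A configuration of a one-tape Turing machine consists of a state, a head position, and an arbitrary two-sided infinite tape. The machine is *immortal* if it runs forever from some configuration. Otherwise it is *mortal*.

*Lemma 3 (Hooper [15]):* No algorithm decides whether a given Turing machine is immortal.

Finally, a *rectifier map* is a map $\xi\mapsto B(G\xi)_+$ with rational matrices $B$ and $G$. Rational linear maps and minima of two rational linear forms are rectifier maps, since $t=t_+-(-t)_+$ and $\min\{s,t\}=s-(s-t)_+$.

## III. Model and Stability Analysis

### A. Turing Machines as Paths in a Fixed Graph

Consider two stacks, each holding an infinite binary sequence. There are eight *operations*: push or pop a specified bit on a specified stack. A pop can be executed only if the specified bit is on top.

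Let $\mathcal T$ be a Turing machine. Add states and symbols without transitions until both sets have a power of two as their size. This does not affect immortality, because an infinite run never meets them.

Put the binary code of the state on the first stack, followed by the cells to the left of the head. Put the remaining cells on the second stack. Every pair of stack contents then represents a configuration. A step of $\mathcal T$ pops the state, the scanned symbol, and its left neighbor, and then pushes the updated data. Thus, a step is the execution of one of finitely many words $\mathsf w_1,\dots,\mathsf w_r$ of operations.

Introduce two more letters, $*$ and $\#$, and form the *program*

$$\mathsf p=*\,\mathsf w_1*\mathsf w_2*\cdots*\mathsf w_r*\#.$$

We use a directed graph that does not depend on $\mathcal T$. Its vertex set is $\{\text{wait},\text{run},\text{done}\}\times\{0,1\}$. Every edge flips the second coordinate, so there are no loops. For each value of that coordinate, the labeled edges are:

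- wait $\to$ wait and done $\to$ done, one for each letter other than $\#$;
- wait $\to$ run and run $\to$ done, labeled $*$;
- run $\to$ run, one for each operation (these edges are called *active*);
- done $\to$ wait, labeled $\#$.

A *computation* is a path $(\alpha_k)_{k\in\mathbb Z}$ whose labels spell $\cdots\mathsf{ppp}\cdots$, together with stack contents $(\mathbf s_k)_{k\in\mathbb Z}$. If $\alpha_k$ is active, $\mathbf s_{k+1}$ must result from executing its label on $\mathbf s_k$. Otherwise, $\mathbf s_{k+1}=\mathbf s_k$.

*Lemma 4:* A computation exists if and only if $\mathcal T$ is immortal.

*Proof:* Between consecutive letters $\#$, the path goes from wait to done. It therefore executes exactly one word $\mathsf w_j$, and the graph permits every choice of $j$. So a computation exists exactly when $\mathcal T$ has a two-sided infinite run. A one-sided infinite run yields a two-sided one by taking a limit of its shifts, since the space of stack contents is compact and the step relation is closed. ■

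The program can be prescribed by three numbers. Put $\theta=e^{-2\pi}$. Number the letters other than $\#$ by $0,\dots,8$. Let $(d_0,d_1,d_2)$ equal $(0,j,8-j)$ on letter $j$ and $(-1,9,9)$ on $\#$. For a sequence of letters $(\sigma_k)_{k\in\mathbb Z}$, put

$$\Delta_i(k)=(1-\theta)\sum_{j\ge0}\theta^jd_i(\sigma_{k-j}).$$

*Lemma 5:* From $\mathsf p$, one can compute rationals $\beta_0,\beta_1,\beta_2\in[-10,10]$ with the following property. The sequence $(\sigma_k)$ spells $\cdots\mathsf{ppp}\cdots$ if and only if $\Delta_i(k)\le\beta_i$ for all $i$ and $k$.

*Proof:* Let $L$ be the length of $\mathsf p$. Let $\Delta_i^*$ be the value of $\Delta_i$ for the periodic sequence at a letter $\#$. These numbers and $\theta$ are computable, so we can find rationals with

$$-(1-\theta)\theta^{L-1}<\beta_0<-\theta^L,\qquad \Delta_i^*<\beta_i<\Delta_i^*+\theta^L/2\quad(i=1,2).$$

If two sequences of digits in $\{0,\dots,9\}$ first differ at index $j$, the one with the larger digit has the larger weighted sum. The difference is at least $(1-10\theta)\theta^j>\theta^j/2$. It follows that the periodic sequence satisfies the inequalities for $i=1,2$. It also satisfies the one for $i=0$, since any $L$ consecutive letters include $\#$.

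Conversely, assume the inequalities. Any $L$ consecutive letters include $\#$, since otherwise $\Delta_0(k)\ge-\theta^L$ for some $k$. Let $\sigma_k=\#$. Suppose that, reading backward, the sequence first differs from $\mathsf p$ at $\sigma_{k-j}$, where $1\le j<L$. The corresponding letter of $\mathsf p$ is not $\#$, so one of $d_1,d_2$ is larger on $\sigma_{k-j}$. For this index $i$, we get $\Delta_i(k)>\Delta_i^*+\theta^j/2>\beta_i$, a contradiction. Thus, every $\#$ ends a copy of $\mathsf p$, and consecutive letters $\#$ are exactly $L$ apart. ■

### B. Computations as Trajectories in a Polytope

*Proposition 1:* There are a fixed rectifier map $f:\mathbb R^N\times\mathbb R\to\mathbb R^N$ and an algorithm with the following property. Given $\mathcal T$, the algorithm produces a fixed number of rational linear forms $\varphi_j$, with uniformly bounded coefficients, such that

$$\mathcal P=\{y\mid\varphi_j(y,1)\le0\ \ \forall j\}\subseteq[\tfrac18,\tfrac38]^N,$$

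and $\dot y=f(y,1)$ has a solution $y:\mathbb R\to\mathcal P$ if and only if $\mathcal T$ is immortal.

*Proof:* Let $\alpha$ range over the edges and $u$ over the vertices of the graph. Write $d_i(\alpha)$ for the value of $d_i$ on the label of $\alpha$. Put

$$\gamma_0(X,a)=-\min\{X,16a\},\qquad\gamma_1(X,a)=\min\{1-X,16a\}.$$

Consider the system

$$\begin{aligned}
&\ddot c=-c,\qquad \ddot a=-9a+6c_+,\\
&\dot a_\alpha=(\dot a+20Y_\alpha-4)_+-(20Y_\alpha-4)_+,\qquad \ddot Y_\alpha=Y_\alpha-2a_\alpha,\\
&\dot\chi=\sum_{\alpha\ne\alpha'}\min\{a_\alpha,a_{\alpha'}\},\qquad \dot T_u=\sum_{\alpha\text{ enters }u}a_\alpha-\sum_{\alpha\text{ leaves }u}a_\alpha,\\
&\dot W=-W+a,\qquad \dot Z_i=-Z_i+\sum_\alpha d_i(\alpha)a_\alpha\quad(i=0,1,2),\\
&\dot X_j=\sum_{\alpha\text{ active on stack }j}\pm\gamma_{\mathsf b(\alpha)}(X_j,a_\alpha)\quad(j=1,2).
\end{aligned}\tag{4}$$

Here, $\mathsf b(\alpha)$ is the bit in the label of $\alpha$, and the sign is $+$ for a push and $-$ for a pop. We count $\dot c$, $\dot a$, and $\dot Y_\alpha$ among the state variables.

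Let $W_*>0$ be the minimum of the periodic function $\int_{-\infty}^te^{\tau-t}(\cos\tau)_+^3\,d\tau$, and fix a rational $W_0\in(W_*/2,W_*]$. The constraints are that all state variables lie in $[-10,10]$ and that

$$\begin{gathered}
c\le1,\quad W\ge W_0,\quad a_\alpha\ge0,\quad \textstyle\sum_\alpha a_\alpha=a,\quad\chi=0,\\
T_u\ge0,\quad\textstyle\sum_uT_u\le\frac43,\quad Z_i\le\beta_iW,\quad0\le X_j\le1.
\end{gathered}\tag{5}$$

Dividing each variable by $80$ and adding $1/4$ puts (4) and (5) in the stated form. By Lemma 4, it remains to show that a constrained solution on $\mathbb R$ exists exactly when a computation does.

*From a solution to a computation.* After a time shift, $c=r\cos t$ with $0\le r\le1$. The function $r(\cos t)_+^3$ solves the equation for $a$. Any other solution differs from it by a sinusoid of frequency $3$, and is therefore negative somewhere in $(\pi/2,3\pi/2)$. Hence $a=r(\cos t)^3_+$. Since $W$ is bounded, its minimum is $rW_*$, and so $r>1/2$.

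The function $a$ is positive precisely on the windows $I_k=(2k\pi-\pi/2,\,2k\pi+\pi/2)$. Its integral over a window is $4r/3$. Since $\chi=0$, the open sets $\{a_\alpha>0\}$ are disjoint. By connectedness, there is one edge $\alpha_k$ with $a_{\alpha_k}=a$ on $I_k$, and all other $a_\alpha$ vanish there.

At the end of $I_k$, we have $T_u\ge4r/3$ at the head of $\alpha_k$. At the start of $I_{k+1}$, the same bound holds at the tail of $\alpha_{k+1}$. The $T_u$ are constant between windows, and $8r/3>4/3$. So these two vertices coincide, and $(\alpha_k)$ is a path.

The bounded functions $W$ and $Z_i$ are the convolutions of their inputs with the kernel $e^{-t}$, $t\ge0$. Therefore, $Z_i/W=\Delta_i(k)$ at the end of $I_k$. By Lemma 5, the path spells $\cdots\mathsf{ppp}\cdots$.

Let $\psi_{\mathsf b}:[0,1]\to[0,1]$ be the solution map of $\dot X=\gamma_{\mathsf b}(X,a(t))$ across one window. It is continuous and strictly increasing. Since $16a>1$ for $|t|\le\pi/3$, we have $\psi_0(1)\le e^{-2\pi/3}<1/2$. Also, $\psi_1(X)=1-\psi_0(1-X)$. The two maps thus have disjoint images.

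A push of $\mathsf b$ changes $X_j$ to $\psi_{\mathsf b}(X_j)$. Since $a$ is even, the pop equation is the time reversal of the push equation. So a pop of $\mathsf b$ that ends at $X\in[0,1]$ starts at $\psi_{\mathsf b}(X)$. At all other times, $X_j$ is constant.

Assign to $X\in[0,1]$ a binary sequence $\iota(X)$ as follows. Apply $\psi_0^{-1}$ or $\psi_1^{-1}$ for as long as possible, record the subscripts, and pad with zeros. Then $\iota(\psi_{\mathsf b}(X))=\mathsf b\,\iota(X)$. The values of $(\iota(X_1),\iota(X_2))$ at the starts of the windows are therefore the stack contents of a computation.

*From a computation to a solution.* Take $c=\cos t$, $a=(\cos t)_+^3$, and $\chi=0$. Let $a_\alpha=a$ on the windows $I_k$ with $\alpha_k=\alpha$, and let $a_\alpha=0$ elsewhere. Put

$$Y_\alpha(t)=\int_{\mathbb R}e^{-|t-\tau|}a_\alpha(\tau)\,d\tau,$$

which solves its equation in (4).

Let $t\in I_k$. The mean of $|t-\tau|$ with respect to the density $\frac34a(\tau)$ on $I_k$ is convex in $t$ and equals $\pi/2$ at the endpoints. Jensen's inequality thus gives $Y_{\alpha_k}(t)\ge\frac43e^{-\pi/2}>0.27$. For $\alpha\ne\alpha_k$, summing over the other windows gives $Y_\alpha(t)\le\frac83e^{-\pi}/(1-\theta)<0.12$. Since $|\dot a|\le2/\sqrt3<1.4$, the equations for $a_\alpha$ hold on $I_k$. They hold outside the windows because $\dot a=0$ there.

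Between windows, let $T_u=4/3$ at the current vertex and $T_u=0$ elsewhere. Let $W$ and $Z_i$ be the bounded solutions of their equations. On $I_k$,

$$\frac{d}{dt}\frac{Z_i}{W}=\frac aW\Big(d_i(\alpha_k)-\frac{Z_i}W\Big).$$

So $Z_i/W$ moves monotonically from $\Delta_i(k-1)$ to $\Delta_i(k)$, and it is constant between windows. By Lemma 5, $Z_i\le\beta_iW$.

Finally, represent a stack $\mathsf b_1\mathsf b_2\cdots$ by the limit of the nondecreasing sequence $\psi_{\mathsf b_1}\circ\cdots\circ\psi_{\mathsf b_k}(0)$. Pushing $\mathsf b$ then corresponds to applying $\psi_{\mathsf b}$. Push trajectories and their time reversals give $X_1,X_2$ with values in $[0,1]$. All variables lie in $[-10,10]$, so all constraints hold. ■

### C. The Projector System

Let $\delta>0$ be small and $\omega>0$ be large. Both are rational and will be fixed independently of $\mathcal T$. The state $\xi$ consists of real variables $v,b,R\in\mathbb R$ and $z,w\in\mathbb R^N$, and complex variables $\zeta_1,\dots,\zeta_4\in\mathbb C$ and $\eta\in\mathbb C^N$. Put $y=(z+w)/2$, and define the penalty

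$$E=\sum_j\varphi_j(y,v)_++\sum_{j=1}^N\big[(-z_j)_++(2z_j-v)_+\big].$$

The system is

$$\begin{aligned}
\dot v&=-v-b+12|\zeta_1|,&\dot\zeta_1&=(\mathrm i\omega-1)\zeta_1+\Pi_1(2v-R,\zeta_4),\\
\dot b&=-b+16|\zeta_1|+\delta E,&\dot\zeta_2&=(2\mathrm i\omega-1)\zeta_2+2\tilde m(\zeta_1,\zeta_1),\\
\dot R&=-R+8|\zeta_3|,&\dot\zeta_3&=(3\mathrm i\omega-1)\zeta_3+2\tilde m(\zeta_2,\zeta_1),\\
\dot z_j&=-z_j+2|\eta_j|+2\delta f_j(y,v),\qquad&\dot\zeta_4&=(\mathrm i\omega-1)\zeta_4+8\tilde m(\zeta_3,\bar\zeta_2),\\
\dot w_j&=-w_j+2z_j,&\dot\eta_j&=(\mathrm i\omega-1)\eta_j+2m(z_j,\zeta_1).
\end{aligned}\tag{6}$$

Its right-hand side is globally Lipschitz and positively homogeneous. The $\zeta_k$ are carriers that regenerate one another, and $v$ powers them. The variables $z,w,\eta$ run the equation of Proposition 1 at the scale $v$, and violations of its constraints drain $v$ through $E$.

*Theorem 1:* There is $\delta_0>0$ such that the following hold for all $0<\delta\le\delta_0$, all $\omega>0$, and all $\mathcal T$.

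1) If $\mathcal T$ is immortal, then (6) has a solution with $v(t)=e^t$.
2) If $\mathcal T$ is mortal, then $e^{t/2}\xi(t)\to0$ for every solution of (6).

*Proof of 1):* Let $\hat y:\mathbb R\to\mathcal P$ be given by Proposition 1. Put

$$v=e^t,\quad b=4e^t,\quad R=2e^t,\quad \zeta_k=\tfrac12e^{(1+k\mathrm i\omega)t}\ \ (k=1,2,3),\quad\zeta_4=4\zeta_1,$$

$$y=e^t\hat y(\delta t),\quad d=\delta\int_{-\infty}^te^{3(\tau-t)}f(y,v)\,d\tau,\quad z=y+d,\quad w=y-d,\quad\eta=e^{\mathrm i\omega t}w.$$

For small $\delta$, we have $|d_j|\le e^t/8$, and hence $0\le z_j,w_j\le e^t/2$. Therefore, $E=0$, $|\eta_j|=w_j$, and $m(z_j,\zeta_1)=z_je^{\mathrm i\omega t}$. The equations for $z$, $w$, and $\eta$ now follow from $\dot y=y+\delta f$ and $\dot d=-3d+\delta f$. The remaining equations follow from Lemma 1.

*Proof of 2):* Derivatives of norms are understood almost everywhere. By Lemma 1,

$$\frac d{dt}\big(|\zeta_4|-R\big)\le-\big(|\zeta_4|-R\big).$$

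Thus, the cone $\Sigma=\{|\zeta_4|\le R\}$ is forward invariant and satisfies assumption 1) of Lemma 2. It suffices to treat solutions in $\Sigma$. For these, Lemma 1 gives

$$|\Pi_1(2v-R,\zeta_4)|\le v_+.\tag{7}$$

Writing $\rho=|\zeta_1|$, we obtain

$$\dot\rho=-\rho+v_+-\ell\qquad\text{for some function }\ell\ge0.\tag{8}$$

Order the blocks of $\xi$ as $\zeta_1,\zeta_2,\zeta_3,\zeta_4,R,\eta,z,w,b,v$, and call them $\xi^{(0)},\dots,\xi^{(9)}$. By Lemma 1, for $k\ge1$,

$$\frac d{dt}\|\xi^{(k)}\|\le-\|\xi^{(k)}\|+c\sum_{j<k}\|\xi^{(j)}\|+c\delta\|\xi\|,$$

where $c$ is independent of $\delta$, $\omega$, and $\mathcal T$. Put $\|\xi\|_*=\sum_k\vartheta^k\|\xi^{(k)}\|$. Choosing first $\vartheta>0$ and then $\delta_0$ small, we get

$$\frac d{dt}\|\xi\|_*\le-\frac34\|\xi\|_*+v_+.\tag{9}$$

Next, once $v$ falls to zero, it never becomes positive again. Indeed, $\tilde v=e^tv$ satisfies

$$\tilde v'=e^t(12\rho-b),\qquad \tilde v''=e^t\big(12v_+-12\ell-16\rho-\delta E\big)\le12\tilde v_+.$$

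If $\tilde v(t_0)=0$ and $\tilde v'(t_0)\le0$, then $\tilde v(t)\le12\int_{t_0}^t(t-\tau)\tilde v_+(\tau)\,d\tau$. Gronwall's inequality gives $\tilde v\le0$ after $t_0$. Consequently, there are three cases.

*Case I: Eventually $v\le0$.* The conclusion follows from (9).

*Case II: Eventually $v>0$ and $b\le v$.* Since $e^tb$ is nondecreasing, $b\ge-|b(0)|e^{-t}$. The function $\Gamma=4v-3b$ eventually satisfies $\Gamma\ge v$, and

$$\dot\Gamma=-\Gamma-4b-3\delta E\le-\Gamma+4|b(0)|e^{-t}.$$

Hence $v=O(te^{-t})$, and the conclusion again follows from (9).

*Case III: For some $T$, $v>0$ on $[T,\infty)$ and $b(T)>v(T)$.* We show that this case forces $\mathcal T$ to be immortal. Put

$$U=4\rho+v,\qquad Q=b-v,\qquad D=U-Q.$$

As long as $v\ge0$, (6) and (8) give

$$\dot U=U+D-4\ell,\qquad \dot Q=Q+D+\delta E,\qquad\dot D=D-4\ell-\delta E.\tag{10}$$

On $[T,\infty)$, the function $e^{-t}D$ is nonincreasing. It is also nonnegative, for otherwise $e^{-t}U\to-\infty$, contrary to $U>0$. Hence $e^{-t}Q$ is positive and nondecreasing. Either $e^{-t}D\to0$, or (10) gives $e^{-t}Q\to\infty$. In both cases, $D/Q\to0$. In particular, $v\le Q+D=O(Q)$. Since $Q$ increases, (9) yields $\|\xi(t)\|\le c'Q(t)$ on $[T,\infty)$ for some $c'$.

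The rescaled solutions $t\mapsto\xi(t+k)/Q(k)$ therefore have norm at most $c'e^t$ for $T-k\le t\le0$. As $k\to\infty$, a subsequence converges locally uniformly to a solution of (6) on $\mathbb R$. From now on, $\xi$ denotes this limit. It lies in $\Sigma$, is bounded on $(-\infty,0]$, and satisfies

$$v\ge0,\qquad D\equiv0,\qquad Q(0)=1.$$

By (10), $\ell=0$ almost everywhere, $E\equiv0$, and $U=Q=e^t$. Then (8) reads $\dot\rho=-5\rho+e^t$. Boundedness in the past gives $\rho=e^t/6$ and $v=2\rho$.

Put $u=\zeta_1/\rho$. The equality $\ell=0$ says that $\operatorname{Re}\big(\bar u\,\Pi_1(2v-R,\zeta_4)\big)=v$. With (7), this forces $\Pi_1(2v-R,\zeta_4)=vu$, and so $\dot u=\mathrm i\omega u$.

Since $E=0$, we have $0\le z_j\le\rho$, and therefore $m(z_j,\zeta_1)=z_ju$. The function $\eta_j-w_ju$ thus solves $\dot\zeta=(\mathrm i\omega-1)\zeta$. It is bounded in the past, so it vanishes. Similarly, $w_j=2\int_{-\infty}^te^{\tau-t}z_j\,d\tau\ge0$. Hence $|\eta_j|=w_j$, and (6) gives

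$$\dot y=y+\delta f(y,v).$$

It follows that $\hat y(t)=(y/v)(t/\delta)$ solves $\dot{\hat y}=f(\hat y,1)$ on $\mathbb R$. It stays in $\mathcal P$ because $E=0$. By Proposition 1, $\mathcal T$ is immortal. ■

## IV. Second-Order Sufficient Condition and Undecidability Theorem

By Lemma 1, every nonlinear term of (6) is a linear combination of components of projections onto $\mathcal K^3$ of linear functions of $\xi$. We write $t_+$ as $\Pi_0(t,0)$. We write each modulus $|\zeta|$ as $2\delta\,\Pi_0(0,\zeta/\delta)$. Giving each occurrence of the projector its own block, we obtain

$$\dot\xi=A\xi+B\,\Pi_{\mathcal K}(G\xi),\qquad \xi\in\mathbb R^{n_0},\quad\mathcal K=(\mathcal K^3)^p.\tag{11}$$

The matrices are rational. Only $G$ depends on $\mathcal T$, and for fixed $\delta$ it ranges over a bounded set. The matrix $A$ collects the linear terms displayed in (6), and all its eigenvalues have real part $-1$.

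Let $\mathcal V$ be the compact convex set of block-diagonal matrices with $p$ blocks of size $3\times3$, each of norm at most one.

*Proposition 2:* One can fix rational $\delta\le\delta_0$ and $\omega$ such that, for every $\mathcal T$:

1) all eigenvalues of $A+BVG$ have real part less than $-1/2$, for every $V\in\mathcal V$;
2) $\|GA^{-1}B\|\le1/2$.

*Proof:* Split the state into four groups. Group 0 contains the real variables, group 1 is $(\zeta_4,\zeta_1,\eta)$, group 2 is $\zeta_2$, and group 3 is $\zeta_3$. Write

$$A+BVG=\operatorname{diag}(\mathcal D_0,\mathcal D_1,\mathcal D_2,\mathcal D_3)+\mathcal E,$$

where $\mathcal E$ has zero diagonal blocks. A projector block contributes only to entries leading from the variables in its argument to the variable in whose equation it occurs. For the moduli, the factors $\delta$ and $1/\delta$ cancel. Inspection of (6) gives the following facts, with bounds independent of $\delta\le1$, $\omega$, $V$, and $\mathcal T$.

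- $\mathcal E$ is bounded.
- $\mathcal D_0$ is $-I$ plus a fixed nilpotent matrix plus $O(\delta)$.
- $\mathcal D_1$ is multiplication by $\mathrm i\omega-1$ plus a bounded, strictly block-triangular matrix. The only couplings within this group are $\zeta_4\to\zeta_1\to\eta$.
- For $k=2,3$, $\mathcal D_k$ is multiplication by $k\mathrm i\omega-1$.

As a real matrix, multiplication by $k\mathrm i\omega-1$ is normal, with spectrum $\Lambda_k=\{-1\pm k\mathrm i\omega\}$. Let $\operatorname{Re}s\ge-1/2$, so that $\operatorname{dist}(s,\Lambda_k)\ge1/2$. For small $\delta$, Neumann series show that $\mathcal R_k=(sI-\mathcal D_k)^{-1}$ exists and that

$$\|\mathcal R_k\|\le\frac{c}{\operatorname{dist}(s,\Lambda_k)},\qquad k=0,1,2,3,$$

with a uniform constant $c$. The sets $\Lambda_k$ are at mutual distance at least $\omega$. Hence all four resolvents have norm at most $2c$, and at least three have norm at most $2c/\omega$.

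Put $\mathcal R=\operatorname{diag}(\mathcal R_k)$. Every block of $(\mathcal{RE})^2$ is a sum of terms $\mathcal R_k\mathcal E_{kl}\mathcal R_l\mathcal E_{lj}$ with $l\neq k$. Thus, $\|(\mathcal{RE})^2\|=O(1/\omega)$ uniformly. For large $\omega$, the matrix $I-\mathcal{RE}$ is invertible, and so is $sI-A-BVG$. This proves 1).

The matrix $A$ does not couple real and complex variables, so $GA^{-1}B$ is a sum of two terms. For the real variables, the columns of $G$ are $O(1)$, the block of $A^{-1}$ is fixed, and the rows of $B$ are $O(\delta)$. For the complex variables, the three bounds are $O(1/\delta)$, $O(1/\omega)$, and $O(1)$. Therefore,

$$\|GA^{-1}B\|=O(\delta)+O\big(1/(\delta\omega)\big).$$

Fix $\delta$ small and then $\omega$ large. ■

We can now prove the main result. Generalized Jacobians are meant in the sense of Clarke [20].

*Theorem 2:* There are fixed integers $n_0,p$ and a fixed rational matrix $H$ with the following property. An algorithm assigns to each Turing machine $\mathcal T$ a rational matrix $M$, from a bounded set, such that the SOCCVI (1) with

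$$F(x)=Mx,\qquad h(x)=Hx,\qquad g(x)=-x_1,\qquad\mathcal K=(\mathcal K^3)^p$$

satisfies 1)–4).

1) The linear map $(h,g)$ is invertible, and $\langle x,Mx\rangle\ge\frac12\|x_1\|^2$ whenever $Hx=0$. Consequently, $F$ is strongly monotone on $C$ and the origin is the only KKT point. Constraint nondegeneracy and the second-order sufficient condition [1, eq. (22)] hold there.
2) At every state $(x,\mu)$, every generalized Jacobian of the right-hand side of (3) has all its eigenvalues in $\{\operatorname{Re}s<-1/2\}$.
3) If $\mathcal T$ is mortal, there is $\kappa$ such that every trajectory of (3) satisfies
$$\|(x(t),\mu(t))\|\le\kappa e^{-t/2}\|(x(0),\mu(0))\|,\qquad t\ge0.$$
4) If $\mathcal T$ is immortal, then (3) has trajectories that start arbitrarily close to the origin and satisfy $\inf_{t\ge0}e^{-t}\|x(t)\|>0$.

Hence Lyapunov, asymptotic, and exponential stability of (3) are all undecidable for problems with properties 1) and 2).

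*Proof:* With $A,B,G$ as in Proposition 2, define

$$\xi=x_0+Bx_1,\qquad Hx=A\xi+Bx_1,\qquad Mx=\begin{pmatrix}-Hx\\x_1-G\xi\end{pmatrix}-H^{\mathrm T}x_0.\tag{12}$$

Thus, $H=[\,A\ \ \tilde B\,]$ with $\tilde B=(A+I)B$, and $H$ does not depend on $\mathcal T$.

Since $A$ is invertible, so is $(h,g)$. This gives constraint nondegeneracy. If $Hx=0$, then $\xi=-A^{-1}Bx_1$, and

$$\langle x,Mx\rangle=\langle x_1,(I+GA^{-1}B)x_1\rangle\ge\tfrac12\|x_1\|^2.$$

On $\ker H$, the vector $x_1$ determines $x$. So $M$ is positive definite on $\ker H\supseteq C-C$. A solution of (2) has $\langle x,Mx\rangle=0$, which gives $x=0$, then $\mu=0$, and then $\lambda=0$. At this point, the curvature term in [1, eq. (22)] vanishes because $\lambda=0$, and the critical cone lies in $\ker H$. This proves 1).

Put $\nu=\mu-x_0$. By (12),

$$x-Mx-H^{\mathrm T}\mu=\begin{pmatrix}x_0+Hx-A^{\mathrm T}\nu\\G\xi-\tilde B^{\mathrm T}\nu\end{pmatrix}.$$

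In the linear coordinates $(\nu,\xi,x_1)$, the network (3) therefore becomes

$$\begin{aligned}
\dot\nu&=A^{\mathrm T}\nu,\\
\dot\xi&=A\xi+B\,\Pi_{\mathcal K}(G\xi-\tilde B^{\mathrm T}\nu)-A^{\mathrm T}\nu,\\
\dot x_1&=-x_1+\Pi_{\mathcal K}(G\xi-\tilde B^{\mathrm T}\nu).
\end{aligned}\tag{13}$$

Consider a point where this field is differentiable. By the last line, the projector term is differentiable there too. Each of its blocks is a nonexpansive map composed with a linear map $P$. Its Jacobian $P'$ therefore satisfies $\|P'd\|\le\|Pd\|$ for all $d$, so $P'$ is $P$ followed by a matrix of norm at most one.

Thus, the Jacobian of (13) is obtained by replacing $\Pi_{\mathcal K}$ with some $V\in\mathcal V$. Since $\mathcal V$ is compact and convex, the same is true of every generalized Jacobian. Such a matrix is block triangular, with diagonal blocks $A^{\mathrm T}$, $A+BVG$, and $-I$. Proposition 2 gives 2).

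On the invariant subspace $\{\nu=0\}$, the variable $\xi$ solves (6). If $\mathcal T$ is mortal, Theorem 1 gives $e^{t/2}\xi\to0$ there, and then also $e^{t/2}x_1\to0$. Since $\|e^{A^{\mathrm T}t}\|=O(e^{-3t/4})$, Lemma 2 yields 3).

If $\mathcal T$ is immortal, take $\nu=0$, $x_1(0)=0$, and the solution $\xi$ with $v=e^t$. As $v$ is a linear function of $x$, the positive multiples of this trajectory prove 4). The final statement follows from Lemma 3. ■

In particular, the stable instances cannot be characterized by any condition built from finitely many polynomial inequalities with rational coefficients and quantifiers over real variables. Such conditions are decidable by Tarski's theorem. They include eigenvalue tests, the usual second-order conditions, and linear matrix inequalities of any fixed size.

The next result shows that the local difficulty comes entirely from the failure of strict complementarity.

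*Corollary 1:* In any problem of Theorem 2, replace $F(x)$ by $Mx+q$. For every $q$, there is a unique KKT point. For almost every $q$, it is strictly complementary, and (3) is locally exponentially stable there.

*Proof:* Existence and uniqueness follow from Theorem 2, part 1). Write $q=(q_0,q_1)$ and $a=x_1-\lambda$, so that $x_1=\Pi_{\mathcal K}(a)$. Since $A$ is invertible, (2) expresses $x_0$, $\mu$, and $q_1$ in turn as Lipschitz functions of $(q_0,a)$.

Strict complementarity fails exactly when some block $(t,\zeta)$ of $a$ has $|t|=|\zeta|$. These pairs $(q_0,a)$ form a null set, and so do the corresponding vectors $q$. For any other $q$, the field (3) is smooth near its equilibrium. Its Jacobian there is one of the Hurwitz matrices in the proof of Theorem 2. ■

In [1, Th. 2], the Jacobian of $F$ is also assumed to be positive semidefinite. One quadratic equation allows us to meet this assumption as well.

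*Corollary 2:* Local exponential stability of (3) is undecidable in fixed dimension for problems with rational data and all of the following properties.

1) $F$ is affine and strongly monotone on the whole space.
2) $C$ is convex, and $h$ is linear except for one quadratic component.
3) At the unique solution, constraint nondegeneracy and [1, eq. (22)] hold, and all generalized Jacobians of (3) at the corresponding equilibrium are Hurwitz.

*Proof:* Take $M$ and $H$ from Theorem 2. By Finsler's lemma, $M+kH^{\mathrm T}H$ is positive definite for some positive integer $k$, which can be found by trial. Add a free variable $\tau$, and put

$$\hat F(x,\tau)=\big((M+kH^{\mathrm T}H)x,\ 1+2\tau\big),\qquad\hat h(x,\tau)=\big(Hx,\ \tau+\tfrac k2\|Hx\|^2\big).$$

The feasible set is $C\times\{0\}$, and the unique solution is the origin. The constraint Jacobian is invertible there. The multiplier of the new equation is $-1$, and all other multipliers vanish. The Jacobian of the Lagrangian is thus $\operatorname{diag}(M,2)$, which is positive on the nonzero critical directions.

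Write the new multiplier as $\sigma-1$. The network is

$$\begin{aligned}
\dot x&=\Pi_\Omega\big(x-Mx-H^{\mathrm T}\mu-k\sigma H^{\mathrm T}Hx\big)-x,&\dot\mu&=Hx,\\
\dot\tau&=-2\tau-\sigma,&\dot\sigma&=\tau+\tfrac k2\|Hx\|^2.
\end{aligned}$$

Deleting the two quadratic terms leaves a homogeneous system. It consists of the network of Theorem 2 and a linear system with double eigenvalue $-1$. The quadratic terms have zero derivative at the origin. So the argument for part 2) of Theorem 2 shows that all generalized Jacobians there are Hurwitz.

Let $\phi_t$ be the flow of the new network. By Gronwall's inequality, $r^{-1}\phi_t(r\,\cdot)$ converges to the homogeneous flow as $r\downarrow0$, uniformly on the unit sphere and on bounded time intervals. If $\mathcal T$ is mortal, some $\phi_T$ therefore halves all sufficiently small norms, which gives local exponential stability. Conversely, a local exponential estimate passes to the homogeneous flow, and this is impossible when $\mathcal T$ is immortal. Apply Lemma 3. ■

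## V. Comparison With the Smoothed NR Neural Network

The network of [1] is the gradient flow of $\Psi(\mathbf z)=\frac12\|S(\mathbf z)\|^2$, where $\mathbf z=(\varepsilon,x,\mu,\lambda)$ and

$$S(\mathbf z)=\big(\varepsilon,\ F(x)+\nabla h(x)\mu-(0,\lambda),\ h(x),\ x_1-\Phi(\varepsilon,x_1-\lambda)\big).$$

Here, $\Phi(\varepsilon,a)=\frac12\big(a+\sqrt{\varepsilon^2\mathbf e+a^2}\big)$ is computed in the Jordan algebra of $\mathcal K$, with unit $\mathbf e$. Since $\Psi$ can be nonsmooth at $\varepsilon=0$, we read the flow as $\dot{\mathbf z}\in-\partial\Psi(\mathbf z)$. The following elementary consequence of our construction separates the two networks.

*Proposition 3:* For the problems of Theorem 2, the following hold.

1) There is $c>0$, independent of $\mathcal T$, such that every trajectory of the smoothed NR network satisfies $\|\mathbf z(t)\|\le e^{-ct}\|\mathbf z(0)\|$.
2) There is no computable function $T(M)>0$ such that, on each stable instance, every trajectory of (3) has at most half its initial norm at all times $t\ge T(M)$.

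*Proof:* For these problems, $\Psi$ is locally Lipschitz and positively homogeneous of degree two. Euler's identity $\langle\nabla\Psi(\mathbf z),\mathbf z\rangle=2\Psi(\mathbf z)$ extends to every element of $\partial\Psi(\mathbf z)$. The matrices $M$ lie in a compact set on which the inequality in Theorem 2, part 1), holds. For each matrix in that set, $\Psi$ vanishes only at the origin. Thus, $2\Psi(\mathbf z)\ge c\|\mathbf z\|^2$ with a uniform $c>0$, and

$$\frac d{dt}\|\mathbf z\|^2=-4\Psi(\mathbf z)\le-2c\|\mathbf z\|^2.$$

For 2), suppose that $T(M)$ exists. Consider the largest norm at time $T(M)$ of a trajectory of (3) that starts on the unit sphere. The field has a computable Lipschitz constant, so this number can be computed to any accuracy. It is at most $1/2$ if $\mathcal T$ is mortal. It is at least $1$ if $\mathcal T$ is immortal, since otherwise all trajectories would converge to zero by homogeneity. This would decide immortality, contrary to Lemma 3. ■

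## VI. Conclusion

Without strict complementarity, the stability of the projection network (3) admits no decidable characterization. This remains true for a fixed feasible set, under the second-order sufficient condition and constraint nondegeneracy, and with all generalized Jacobians uniformly Hurwitz. The smoothed NR network of [1] solves the same linear instances at a uniform rate.

The result has several limits. The matrices $M$ need not be symmetric, so we make no claim about SOC programs. We do not treat the variant of [6] in which $\lambda$ is a state. The divergent trajectories start from specially chosen points, and we make no claim about random initial points. Finally, the control of the Jacobians relies on the rotational symmetry of $\mathcal K^3$, and we do not know whether Theorem 2 also holds for the nonnegative orthant.

## References

[1] J. Sun, W. Fu, J. H. Alcantara, and J.-S. Chen, "A neural network based on the metric projector for solving SOCCVI problem," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 7, 2021, doi: 10.1109/TNNLS.2020.3008661.

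[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. New York, NY, USA: Springer, 2003.

[3] J. J. Hopfield and D. W. Tank, "'Neural' computation of decisions in optimization problems," *Biol. Cybern.*, vol. 52, pp. 141–152, 1985.

[4] Y. Xia and J. Wang, "A recurrent neural network for solving nonlinear convex programs subject to linear constraints," *IEEE Trans. Neural Netw.*, vol. 16, no. 2, pp. 379–386, 2005.

[5] C.-H. Ko, J.-S. Chen, and C.-Y. Yang, "Recurrent neural networks for solving second-order cone programs," *Neurocomputing*, vol. 74, no. 17, pp. 3646–3653, 2011.

[6] J. Sun, J.-S. Chen, and C.-H. Ko, "Neural networks for solving second-order cone constrained variational inequality problem," *Comput. Optim. Appl.*, vol. 51, no. 2, pp. 623–648, 2012.

[7] L. Markus and H. Yamabe, "Global stability criteria for differential systems," *Osaka Math. J.*, vol. 12, pp. 305–317, 1960.

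[8] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, and F. Mañosas, "A polynomial counterexample to the Markus–Yamabe conjecture," *Adv. Math.*, vol. 131, pp. 453–457, 1997.

[9] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, pp. 689–703, 2006.

[10] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," arXiv:1809.01674.

[11] "A counterexample to a conjecture on the global exponential stability of linear-threshold networks," arXiv:2612.10134, 2026.

[12] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, no. 3, pp. 442–462, 2001.

[13] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

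[14] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[15] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, no. 2, pp. 219–234, 1966.

[16] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, pp. 2354–2357, 1990.

[17] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, pp. 132–150, 1995.

[18] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theor. Comput. Sci.*, vol. 138, pp. 67–100, 1995.

[19] W. Parry, "On the β-expansions of real numbers," *Acta Math. Acad. Sci. Hungar.*, vol. 11, pp. 401–416, 1960.

[20] F. H. Clarke, *Optimization and Nonsmooth Analysis*. New York, NY, USA: Wiley, 1983.
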